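# An Elementary Derivation of the Learning Coefficient of Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian generalization error of latent Dirichlet allocation (LDA) is governed by its learning coefficient. Hayashi determined this coefficient and its multiplicity by a reduction to the Aoyagi–Watanabe theorem on reduced rank regression. We give a short proof of Hayashi's formula that does not quote that theorem. One step of Gaussian elimination reduces the singular part of the problem to an integral in one variable, and a diagonal rescaling accounts for the simplex constraints. Both invariants are then read from a list of integers. We also show that the usual positivity assumption on the true parameter cannot be dropped.

## 1. Introduction

Latent Dirichlet allocation (LDA) [4, 7] describes each document of a corpus as a mixture of a few topics, and each topic as a distribution on words. The number of topics must be chosen before inference, and it may exceed the true number. Many parameters then give the same distribution, and they form a set with singularities. Thus LDA is a singular statistical model.

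For such models, counting parameters does not predict the accuracy of Bayesian inference. Watanabe [13] showed that the generalization error $G_n$ and the free energy $F_n$ for a sample of size $n$ satisfy
$$\mathbb E[G_n]=\frac{\lambda}{n}+o\Big(\frac1n\Big),\qquad F_n=nS_n+\lambda\log n-(m-1)\log\log n+O_p(1),$$
where $S_n$ is the empirical entropy. The number $\lambda$ is the learning coefficient, or real log canonical threshold (RLCT), and $m$ is its multiplicity. These invariants are used in model selection [6]. They have been studied for mixtures [14], reduced rank regression [2], deep linear networks [1, 11] and non-negative matrix factorization [9], among other models.

For LDA, Hayashi and Watanabe [10] bounded $\lambda$, and Hayashi [8] found $\lambda$ and $m$ exactly. His proof transforms LDA into unconstrained matrix factorization (MF) and then quotes the formula of Aoyagi and Watanabe [2]. The main difficulty lies in that formula, which was proved by a recursive system of blow-ups.

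The shortest proof of the MF formula with multiplicity that we know is due to Treisman [12, Sections 3 and 4.4]. It uses the joint density of singular values and a Laplace estimate on a polyhedral cone. Treisman also reports an independent computation by a similar method.

In this paper, we prove Hayashi's theorem, including its MF part, by linear algebra and calculus. The main step is an induction that estimates the volume of the pairs of matrices with a small product. Each round of the induction is the single integral (A.1).

Section 2 recalls the framework, and Section 3 states the Main Theorem. Section 4 gives an example. Section 5 compares the proof with earlier ones and identifies the borrowed ideas. Appendix A contains the full proof. Appendix B, which the proof does not use, shows that positivity is necessary.

## 2. Framework of Bayesian Inference and its Theory

Let $q(x)$ be the true distribution, $p(x|w)$ a model with compact parameter set $W$, and $\varphi(w)$ a prior. The free energy is $F_n=-\log\int_W\prod_{i=1}^n p(X_i|w)\,\varphi(w)\,dw$. The generalization error $G_n$ is the Kullback–Leibler (KL) divergence from $q$ to the posterior average of $p(\cdot|w)$. Write $K(w)$ for the KL divergence from $q$ to $p(\cdot|w)$.

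**Definition 2.1 (RLCT).** The function $\zeta(z)=\int_W K(w)^z\,dw$, holomorphic for $\operatorname{Re}z>0$, is continued meromorphically to $\mathbb C$. Its largest pole is $-\lambda$, and the order of this pole is $m$.

The continuation presupposed by this definition is classical [3, 13]. We use it only to restate a volume estimate in terms of poles. As in the definition of the RLCT of LDA in [8], we omit the prior from $\zeta$. A bounded prior that is bounded away from zero near $K^{-1}(0)$ changes our estimates only by constant factors.

We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if $f\lesssim g\lesssim f$. For a matrix or vector $X$, let $|X|$ be the largest absolute value of an entry, or $0$ if $X$ is empty. Put $\ell(\varepsilon)=1+\log(1/\varepsilon)$.

**Definition 2.2 (Type).** A function $f\ge0$ on a set of finite volume has *type* $(c,m)$ if
$$\operatorname{vol}\{f\le\varepsilon\}\asymp\varepsilon^c\ell(\varepsilon)^{m-1}\qquad(0<\varepsilon\le1).$$

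By monotonicity, it is enough to check this for small $\varepsilon$. We use two immediate rules.

* **(T1)** The type is unchanged if $f$ is replaced by $g\asymp f$, if we change variables with absolute Jacobian $\asymp1$, or if we add unused variables that range over a box.
* **(T2)** Let $x$ range over a box in $\mathbb R^d$ with $0$ in its interior. Then $\max\{|x|,f(w)\}$ has type $(c+d,m)$ if and only if $f$ has type $(c,m)$. Indeed, for small $\varepsilon$ the two volumes differ by the factor $(2\varepsilon)^d$.

The following criterion is standard [13].

**Lemma 2.1.** *If $\sqrt K$ has type $(c,m)$ with $c>0$, then the RLCT is $c/2$ and its multiplicity is $m$.*

*Proof.* For $s>0$, Fubini's theorem gives
$$\int_WK^{-s}\,dw=s\int_0^\infty t^{-s-1}\operatorname{vol}\{K\le t\}\,dt.\tag{2.1}$$
The range $t>1$ contributes at most $\operatorname{vol}W$. The rest is comparable to $s\int_0^1t^{c/2-s-1}\ell(t)^{m-1}dt$. This is finite for $s<c/2$, and is $\asymp(c/2-s)^{-m}$ as $s\uparrow c/2$. Hence $\zeta$ is holomorphic for $\operatorname{Re}z>-c/2$ and has a pole of order $m$ at $-c/2$. ∎

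## 3. Main Theorem

**Definition 3.1 (Stochastic matrix).** A matrix is *stochastic* if its entries are non-negative and each column sums to one. It is *positive* if all its entries are strictly positive.

**Definition 3.2 (LDA).** There are $M$ words in the vocabulary, $N$ documents and $H$ topics. The parameter set $W$ consists of the pairs $(A,B)$ of stochastic matrices of sizes $M\times H$ and $H\times N$, with the Lebesgue measure of its affine hull. In document $j$, word $i$ has probability $(AB)_{ij}$.

The true probabilities are the entries of $P=A_0B_0$. Here $A_0=(a^0_{ik})$ and $B_0=(b^0_{kj})$ are positive stochastic matrices of full rank, of sizes $M\times H_0$ and $H_0\times N$.

Positivity is the standing assumption of [10], from which [8] takes its definition of LDA. It is not restated in [8], but the theorem is false without it (Section 5). The parameter $(A,B)$ ranges over all of $W$, including the boundary.

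**Definition 3.3 (RLCT of LDA).** Let $q'_j>0$ be the probability of document $j$. The RLCT of LDA and its multiplicity are those of
$$K(A,B)=\sum_{j=1}^Nq'_j\sum_{i=1}^MP_{ij}\log\frac{P_{ij}}{(AB)_{ij}}.$$

Following [8], define
$$U_0=(a^0_{ik}-a^0_{iH_0})_{i<M,\;k<H_0},\qquad V_0=(b^0_{kj}-b^0_{k1})_{k<H_0,\;j>1},\qquad r=\operatorname{rank}(U_0V_0).$$

**Theorem 3.1 (Main Theorem; Hayashi [8]).** *Let $M,N\ge2$ and $H\ge H_0\ge1$. The RLCT $\lambda$ of LDA and its multiplicity $m$ take the following values.*

1. *Suppose that $N+r+1\le M+H$, $\;M+r+1\le N+H$ and $H+r+1\le M+N$.*

   (a) *If $M+N+H+r$ is odd, then*
   $$\lambda=\tfrac18\{2(H+r+1)(M+N)-(M-N)^2-(H+r+1)^2\}-\tfrac N2,\qquad m=1.$$

   (b) *If $M+N+H+r$ is even, then*
   $$\lambda=\tfrac18\{2(H+r+1)(M+N)-(M-N)^2-(H+r+1)^2+1\}-\tfrac N2,\qquad m=2.$$

2. *If $M+H<N+r+1$, then $\lambda=\frac12\{MH+N(r+1)-H(r+1)-N\}$ and $m=1$.*
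3. *If $N+H<M+r+1$, then $\lambda=\frac12\{NH+M(r+1)-H(r+1)-N\}$ and $m=1$.*
4. *If $M+N<H+r+1$, then $\lambda=\frac12(MN-N)$ and $m=1$.*

We obtain all the cases from one formula. For a finite list of numbers, let $\mu(\text{list})$ be the pair consisting of its minimum and the number of times that the minimum occurs. Put $\rho=\operatorname{rank}P$ and
$$c_k=MN+(M-k)(H+\rho-N-k),\qquad (c,\nu)=\mu\big(c_\rho,\dots,c_{\min\{M,H\}}\big).\tag{3.1}$$
We shall prove that $\rho=r+1$ and
$$\lambda=\frac{c-N}{2},\qquad m=\nu.\tag{3.2}$$

*Sketch of Proof.* Rescaling turns $(A,B)$ into a pair $(U,V)$ with free column sums. This adds $N$ regular equations, which explains the term $-N$. Block elimination reduces $UV=P$ to regular equations and one equation $ST=0$. Pivoting on the largest entry of $S$ removes a row and a column of $S$, and contributes one member of the list (3.1). The details are in Appendix A.

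## 4. Example

The experiment in [8] has $M=10$, $N=5$ and $\rho=2$, so that $c_k=50+(10-k)(H-3-k)$. The table evaluates (3.2) in this setting. Its last column is rounded from the Gibbs sampling estimates reported in [8]. The last row shows how a tie produces $m=2$.

| $H$ | $c_2,\dots,c_H$ | $\lambda$ | $m$ | Estimate in [8] |
|---|---|---|---|---|
| 2 | **26** | 21/2 | 1 | $10.79\pm0.86$ |
| 3 | 34, **29** | 12 | 1 | $12.25\pm0.95$ |
| 4 | 42, 36, **32** | 27/2 | 1 | $13.57\pm1.04$ |
| 5 | 50, 43, 38, **35** | 15 | 1 | $14.80\pm1.14$ |
| 8 | 74, 64, 56, 50, 46, **44**, **44** | 39/2 | 2 | not reported |

## 5. Discussion and Conclusion

**Borrowed ideas.** The block elimination in Lemma A.2 and the minimization of a quadratic over integers go back to Aoyagi and Watanabe [2]. Finer local normal forms appear in [9] and [12, Lemma 3.1]. The substitution in Lemma A.1 is, geometrically, one chart of the blow-up that is iterated in [2]. Treisman [12] also works with volumes and identifies the multiplicity with the number of minimizers; the statement of Lemma A.1 is his Proposition 4.6. Diagonal rescaling between non-negative and stochastic factorizations is a standard device [5].

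**What is simpler.** The main simplification is the proof of Lemma A.1. Its induction hypothesis is the volume estimate itself, on an arbitrary bounded neighborhood of the origin. Therefore one substitution suffices, and there is no composite resolution map whose charts and Jacobians must be tracked, as in [2].

The proof in [12] needs the singular value density, two-sided estimates of its Vandermonde factor, and a multidimensional Laplace estimate that uses a theorem on weak sharp minima. The integral (A.1) replaces all three, and it gives the multiplicity together with the exponent.

The passage from LDA to MF is also shorter. In [8], three substitutions and two reductions of ideals lead to MF of a smaller size. The identity $\lambda=\lambda_{\mathrm{MF}}(M,N,H,r+1)-N/2$ is then verified case by case and explained heuristically. Our rescaling proves this identity directly. The sign constraints are handled by exhibiting one interior point.

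**Positivity.** Take $M=2$, $H=H_0=1$ and $A_0=(1,0)^{\mathsf T}$. Then $K=-\log a_{11}$, so $\lambda=1$, whereas the formula gives $1/2$. Some positivity assumption is therefore required.

Ours is the weakest possible. An optimal number of topics satisfies $H_0\le\min\{M,N\}$, because $P=I_MP=PI_N$. The theorem depends on $(A_0,B_0)$ only through $P$, so it also covers full-rank factors with zero entries whenever $P$ has some positive stochastic factorization of inner size $H_0$. Appendix B shows that, for every other such $P$, the formula already fails at $H=H_0$. We do not determine the RLCT for these boundary distributions.

## Appendix A. Proof of Main Theorem

We first treat a product with target zero, then a product with an arbitrary target, and finally LDA.

**Lemma A.1.** *Let $a,h,b\ge0$ be integers, and put $e_j=jb+(a-j)(h-j)$ for $0\le j\le\min\{a,h\}$. On every bounded neighborhood of the origin in $\mathbb R^{a\times h}\times\mathbb R^{h\times b}$, the function $(S,T)\mapsto|ST|$ has type $\mu(e_0,e_1,\dots)$.*

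*Proof.* Such a neighborhood lies between two cubes centered at the origin, and a dilation multiplies $|ST|$ by a constant. So it suffices to treat the cube $|S|,|T|\le1$.

We use induction on $\min\{a,h\}$. If this is $0$, then $ST=0$ and the type is $(0,1)=\mu(e_0)$.

Otherwise, split the cube into $2ah$ pieces according to the position and sign of the entry of $S$ with largest absolute value. By symmetry, the pieces contribute equally. On the piece where $S_{11}=|S|=u>0$, write
$$S=u\begin{pmatrix}1&\beta\\ \alpha&\alpha\beta+S'\end{pmatrix},\qquad T=\begin{pmatrix}y-\beta T'\\ T'\end{pmatrix},\qquad\text{so that}\qquad ST=u\begin{pmatrix}y\\ \alpha y+S'T'\end{pmatrix}.$$
Here $y$ is a row of length $b$, and $S'$ has size $(a-1)\times(h-1)$. The Jacobian is $u^{ah-1}=u^{e_0-1}$. The variable $u$ ranges over $(0,1]$, and $(\alpha,\beta,y,S',T')$ ranges over a bounded neighborhood of the origin that does not depend on $u$. Since $|\alpha|\le1$, we have
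$$|ST|\asymp ug,\qquad g=\max\{|y|,|S'T'|\}.$$

Adding $b$ to each member of the list for $(a-1,h-1,b)$ gives $e_1,e_2,\dots$. By induction and (T2), $g$ has type $(c',m')=\mu(e_1,e_2,\dots)$ on every cube centered at the origin, and hence on this neighborhood. Splitting at $u=\varepsilon$ and substituting $\delta=\varepsilon/u$, we obtain
$$\operatorname{vol}\{|ST|\le\varepsilon\}\asymp\int_0^1u^{e_0-1}\operatorname{vol}\{g\le\varepsilon/u\}\,du\asymp\varepsilon^{e_0}\Big(1+\int_\varepsilon^1\delta^{c'-e_0-1}\ell(\delta)^{m'-1}d\delta\Big).\tag{A.1}$$
Consider the last integral as $\varepsilon\to0$.

* If $e_0<c'$, it is bounded. The type is $(e_0,1)$.
* If $e_0=c'$, it equals $(\ell(\varepsilon)^{m'}-1)/m'$. The type is $(c',m'+1)$.
* If $e_0>c'$, it is $\asymp\varepsilon^{c'-e_0}\ell(\varepsilon)^{m'-1}$: use $\ell(\delta)\le\ell(\varepsilon)$ for the upper bound and the interval $[\varepsilon,2\varepsilon]$ for the lower bound. The type is $(c',m')$.

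In each case the type is $\mu(e_0,e_1,\dots)$. ∎

**Lemma A.2.** *Let $P$ be a real $M\times N$ matrix of rank $\rho\le H$, and define $(c,\nu)$ by (3.1). For every compact set $\Omega\subset\mathbb R^{M\times H}\times\mathbb R^{H\times N}$,*
$$\operatorname{vol}\{(U,V)\in\Omega:|UV-P|\le\varepsilon\}\lesssim\varepsilon^c\ell(\varepsilon)^{\nu-1}\qquad(0<\varepsilon\le1).$$
*The reverse estimate also holds if the interior of $\Omega$ contains a solution of $UV=P$ with $\operatorname{rank}U=\operatorname{rank}V=\rho$.*

*Proof.* Multiplying $U$ on the left and $V$ on the right by fixed invertible matrices, we may assume that $P=\begin{pmatrix}I_\rho&0\\0&0\end{pmatrix}$.

Fix a solution of $UV=P$. The first $\rho$ rows of $U$ are independent there. After permuting the columns of $U$ together with the rows of $V$, the upper left $\rho\times\rho$ block $Q$ of $U$ is invertible. Near this solution, write
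$$U=\begin{pmatrix}I&0\\L&I\end{pmatrix}\begin{pmatrix}Q&R\\0&S\end{pmatrix},\qquad V=\begin{pmatrix}V_1\\V_2\end{pmatrix},\qquad V_2=(X\;\;T),$$
where $V_1$ has $\rho$ rows and $X$ has $\rho$ columns. Put $Y=QV_1+RV_2-(I_\rho\;\;0)$ and $Z=L+SX$. These equations can be solved smoothly for $V_1$ and $L$, so $(Q,R,X,Y,Z,S,T)$ are local coordinates. Moreover,
$$UV-P=\begin{pmatrix}I&0\\L&I\end{pmatrix}\begin{pmatrix}Y\\(Z\;\;ST)\end{pmatrix}.$$
Hence $Y=Z=0$ at the solution, and on a small closed coordinate box centered there,
$$|UV-P|\asymp\max\{|Y|,|Z|,|ST|\}.\tag{A.2}$$

The matrices $Y$ and $Z$ have $\rho(M+N-\rho)$ entries in total. For $(a,h,b)=(M-\rho,H-\rho,N-\rho)$, expansion gives $\rho(M+N-\rho)+e_j=c_{\rho+j}$. By Lemma A.1 and (T2), the right side of (A.2) has type $(c,\nu)$ whenever $(S,T)$ ranges over a bounded neighborhood of the origin.

Enlarging the range of $(S,T)$ to such a neighborhood gives the upper bound on each box. The interiors of finitely many boxes cover the solutions in $\Omega$, and $|UV-P|$ is bounded away from zero on the rest of $\Omega$. This proves the upper bound.

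Now take an interior solution at which both ranks are $\rho$. There $S=0$, because $\operatorname{rank}U=\rho+\operatorname{rank}S$. Also $\ker V=\ker P$, so the last $N-\rho$ columns of $V$ vanish and $T=0$. A small box centered at this solution lies in $\Omega$ and gives the lower bound. ∎

**Proof of Main Theorem.**

*Step 1: the rank.* The columns of $B_0$ sum to one, so $(U_0V_0)_{ij}=P_{ij}-P_{i1}$ for $i<M$ and $j>1$. The differences between the other columns of $P$ and its first column have sum zero. They are thus determined by their first $M-1$ entries, and they span a space of dimension $r$. The first column has sum one and lies outside this space. Therefore $\rho=r+1$.

*Step 2: rescaling.* For diagonal matrices $D$ and $E$ of sizes $H$ and $N$ with positive diagonals, put
$$U=AD,\qquad V=D^{-1}BE.$$
Here $A$ and $B$ may be any real matrices whose columns sum to one. We recover $D$ from the column sums of $U$, and then $E$ from those of $DV$. So $(A,B,D,E)\mapsto(U,V)$ is a diffeomorphism onto an open subset of $\mathbb R^{M\times H}\times\mathbb R^{H\times N}$.

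Let $\Omega$ be the image of the compact set on which $(A,B)\in W$ and all diagonal entries of $D$ and $E$ lie in $[1/2,2]$. On this set the absolute Jacobian is $\asymp1$. The matrix
$$UV-P=(AB-P)E+P(E-I)$$
has column sums $E_{jj}-1$, so $|E-I|\le M|UV-P|$. The same identity then gives
$$|UV-P|\asymp\max\{|E-I|,|AB-P|\}\quad\text{on }\Omega.\tag{A.3}$$

*Step 3: an interior point.* We claim that $|UV-P|$ has type $(c,\nu)$ on $\Omega$. Replace the last column of $A_0$ by $H-H_0+1$ copies of it, and split the last row of $B_0$ into as many equal parts. The resulting matrices $A_*$ and $B_*$ are positive and stochastic. They have product $P$ and the same ranks as $A_0$ and $B_0$. Taking $D$ and $E$ to be identities shows that $(A_*,B_*)$ is an interior point of $\Omega$.

If $H_0\le\min\{M,N\}$, then $A_*$, $B_*$ and $P$ all have rank $H_0$. Lemma A.2 proves the claim.

For completeness, suppose that $H_0>\min\{M,N\}$. Then $A_*$ has rank $M$ or $B_*$ has rank $N$. So $(U,V)\mapsto UV$ is a submersion at $(A_*,B_*)$, and the volume is $\gtrsim\varepsilon^{MN}$. If $H_0\le\max\{M,N\}$, full rank gives $\rho=\min\{M,N\}$; otherwise Sylvester's rank inequality gives $H+\rho\ge M+N$. In both cases $c_k-MN$ vanishes at $k=\min\{M,H\}$ and is positive for the smaller $k$ in the list. Thus $(c,\nu)=(MN,1)$, and the upper bound of Lemma A.2 completes the claim.

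By (A.3) and (T2), the function $|AB-P|$ has type $(c-N,\nu)$ on $W$.

*Step 4: the KL divergence.* Put $\psi(t)=t-1-\log t$. Since $AB$ and $P$ are stochastic,
$$K=\sum_{i,j}q'_jP_{ij}\,\psi\big((AB)_{ij}/P_{ij}\big).\tag{A.4}$$
The arguments of $\psi$ lie in the bounded interval $[0,1/\min_{i,j}P_{ij}]$, on which $\min\{1,\psi(t)\}\asymp(t-1)^2$. Hence $\min\{1,K\}\asymp|AB-P|^2$, and $\sqrt K$ has type $(c-N,\nu)$. Also $c\ge\rho(M+N-\rho)\ge M+N-1>N$. Lemma 2.1 now gives (3.2).

*Step 5: the four cases.* Put $k_*=(M+H+\rho-N)/2$. Completing the square in (3.1) gives
$$c_k=(k-k_*)^2+\tfrac14\{2(H+\rho)(M+N)-(M-N)^2-(H+\rho)^2\}.$$
The minimizers are therefore the integers in $[\rho,\min\{M,H\}]$ nearest to $k_*$.

1. The three inequalities of case 1 say that $k_*$ lies in this interval. If $M+N+H+r$ is odd, then $k_*$ is an integer and is the only minimizer. Otherwise there are two minimizers $k_*\pm\frac12$, at which the square equals $\frac14$.
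2. If $M+H<N+\rho$, then $k_*<\rho$. The only minimizer is $\rho$, and $c=MH+N\rho-H\rho$.
3. If $N+H<M+\rho$, then $k_*>H$, and $H<M$ because $\rho\le N$. The only minimizer is $H$, and $c=NH+M\rho-H\rho$.
4. If $M+N<H+\rho$, then $k_*>M$, and $M<H$ because $\rho\le N$. The only minimizer is $M$, and $c=MN$.

Substituting these values and $\rho=r+1$ into (3.2) proves the theorem. ∎

## Appendix B. Necessity of Positivity

**Proposition B.1.** *Let $A_0$ and $B_0$ be stochastic and of full rank, with zero entries allowed, and let $H=H_0\le\min\{M,N\}$. If $P=A_0B_0$ has no positive stochastic factorization of inner size $H_0$, then the conclusion of Theorem 3.1 is false.*

*Proof.* Here $H=\rho$ and $c=\rho(M+N-\rho)$. We show that $\operatorname{vol}\{K\le\varepsilon^2\}=o(\varepsilon^{c-N})$. By (2.1), $\zeta$ then has no pole at $-(c-N)/2$.

Formula (A.4) remains valid if each term with $P_{ij}=0$ is read as $q'_j(AB)_{ij}$. Thus $K\gtrsim|AB-P|^2$. Let $\Omega_\varepsilon$ be the part of $\Omega$ where $K\le\varepsilon^2$ and $|E-I|\le\varepsilon$. By Step 2, it suffices to show that $\Omega_\varepsilon$ has volume $o(\varepsilon^c)$ in each box of Lemma A.2. Since $H=\rho$, the coordinates are just $(Q,Y,Z)$. The pair $(Y,Z)$ has $c$ entries, and they are $O(\varepsilon)$ on $\Omega_\varepsilon$.

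Suppose that some $P_{ij}=0$. Then $(UV)_{ij}=O(\varepsilon^2)$ on $\Omega_\varepsilon$, where the entry is taken in the original bases. This function vanishes on the solution set $Y=Z=0$. Its gradient there is nonzero, because the $j$-th column of $V$ is nonzero. By Taylor's formula, for each $Q$ the pair $(Y,Z)$ is confined to a slab of width $O(\varepsilon^2)$, uniformly on the box. The volume is $O(\varepsilon^{c+1})$.

Suppose instead that $P$ is positive. The solutions of $UV=P$ are the pairs $(A_0\Gamma,\Gamma^{-1}B_0)$ with $\Gamma$ invertible, and $Q$ is an invertible linear function of $\Gamma$. No row of $A_0$ and no column of $B_0$ is zero. Hence, for almost every $Q$, the solution has no zero entry. Such a solution cannot lie in $\Omega$, since it would rescale to a positive stochastic factorization.

Thus $\{Q:(Q,0,0)\in\Omega\}$ is a null set. As $\Omega$ is closed, the projections of $\Omega_\varepsilon$ to the coordinate $Q$ decrease to a subset of this null set. The volume is therefore $o(\varepsilon^c)$. ∎
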